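# Minimax rates for expectile and M-quantile regression with fixed effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the common slope of an expectile or Huber M-quantile regression with fixed effects can be estimated. There are $n$ subjects, each with $m$ independent and identically distributed observations, bounded nondegenerate regressors and errors of bounded variance. The error law may depend on the subject and on the regressors, and no bound on its density is assumed. Let $K=\min\{m,\log(en)\}$. For every such loss except least squares, the minimax root mean squared error is at least of order $m^{-1/2}K^{-3/2}$. An estimator based on rational approximation attains this order when $\log(en)\le m/\log(em)$, and comes within a factor $\log(em)$ of it otherwise. Averages of subject-level statistics cannot do better than $(mK)^{-1/2}$. For fixed $m$ the slope is not point identified in general, and the largest diameter of its identified set lies between the orders $m^{-2}$ and $m^{-2}\log(em)$.

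**Keywords:** Expectile, M-estimation, incidental parameters, minimax lower bound, rational approximation.

## 1 Introduction

A fixed effects model gives each subject of a panel its own intercept. In mean regression, the intercepts are removed by differencing. With other losses they are usually estimated, and the resulting errors bias the common slope (Neyman and Scott, 1948). In smooth models with $m$ observations per subject, this bias has order $1/m$ and can be corrected (Hahn and Newey, 2004).

For quantile regression with fixed effects (Koenker, 2004), Galvão et al. (2020) obtain a centered normal limit when the number $n$ of subjects is somewhat smaller than $m$. Arellano et al. (2026) and Chiang and Wu (2026) derive the $1/m$ bias and justify jackknife corrections up to $n=o(m^3)$. These results require smooth error densities. Rosen (2012) and Khan and Tamer (2026) study partial identification under quantile restrictions when $m$ is fixed.

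Expectiles (Newey and Powell, 1987) and M-quantiles (Breckling and Chambers, 1988) replace the check function by a differentiable loss, so one may hope to dispense with density conditions. Barry et al. (2021) state a $\sqrt{nm}$ normal limit for expectile regression with fixed effects (ERFE). Danilevicz et al. (2024) introduce its LASSO-penalized version (PERFE) and the M-quantile analogues (MQRFE and PMQRFE). They state the same rate for PERFE in their Theorem 1 and anticipate it for the M-quantile methods in their Remark 2. These statements restrict neither the error densities nor the growth of $n$ relative to $m$.

We are not aware of any work that determines the best achievable rate for these losses. We study it with independent observations, bounded nondegenerate regressors and subject-specific error laws of bounded variance. With $K=\min\{m,\log(en)\}$, the worst-case errors have the following orders.

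| Estimators | Error | Result |
|---|---|---|
| ERFE, MQRFE and their penalized versions, with $\lambda_m/\sqrt m$ convergent | at least $m^{-1/2}$ as $n,m\to\infty$ | Proposition 2 |
| Averages of one statistic computed on each subject | at least $m^{-1/2}K^{-1/2}$ | Proposition 1 |
| All estimators | at least $m^{-1/2}K^{-3/2}$ | Theorem 1 |
| Algorithm 1 | at most $m^{-1/2}K^{-3/2}(1+K\log K/m)$ | Theorem 2 |

Thus, unless $n$ is almost exponential in $m$, pooling $n$ subjects improves on a single subject by a factor of exact order $(\log n)^{3/2}$, rather than $\sqrt n$.

Our lower bounds use moment matching, and our estimator uses unbiased estimates of polynomials. Both devices come from the theory of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011), where rates are set by best polynomial approximation. That mechanism gives the order $(mK)^{-1/2}$, which also appears in estimating a distribution of binomial parameters (Vinayak et al., 2019).

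A common slope permits more. The estimating equations of the subjects may be combined with any positive weights, even weights that depend on the unknown laws. Ratios of polynomials then become available. Rational functions of degree $k$ approximate a function whose derivative has bounded variation with error $O(k^{-2})$ (Popov, 1977), whereas polynomials achieve only $O(k^{-1})$ in general. This accounts for the extra factor $K$.

Popov's theorem does not apply directly, because our function is unknown and differs between subjects. We prove a version in which the mesh is drawn from the data. It borrows the idea of a rational partition of unity on an adapted mesh from DeVore (1983, 1986), and it blends local interpolants as in Floater and Hormann (2007). The main difficulty is that the denominator reweights the distribution of the mesh.

Section 2 presents the model and preliminary results. Section 3 proves the lower bounds. Section 4 constructs the estimator and treats identification. Section 5 concludes.

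## 2 Model and estimation methods

### 2.1 The model

We observe $(X_{ij},Y_{ij})$, where $X_{ij}$ is a $1\times d$ vector and

$$Y_{ij}=\alpha_i+X_{ij}\beta+U_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1}$$

The intercepts $\alpha_i$ are unrestricted. For $\tau\in(0,1)$ and $c\in(0,\infty]$, let

$$\psi(u)=|\tau-\mathbb 1_{u\le0}|\,\max\{-c,\min(u,c)\},\qquad \rho(u)=\int_0^u\psi(y)\,dy .$$

The case $c=\infty$ gives expectiles, and $c<\infty$ gives Huber M-quantiles. We exclude least squares, $(\tau,c)=(1/2,\infty)$. Then $\psi$ is nondecreasing, 1-Lipschitz and piecewise linear, with one, two or three kinks.

Write $Z_{ij}=(1,X_{ij})$. We assume the following.

**(A1)** The pairs $(X_{ij},U_{ij})$ are independent. Their law may depend on $i$ but not on $j$, and $\mathbb E[\psi(U_{ij})\mid X_{ij}]=0$.

**(A2)** $\|\beta\|\le M$, $\|X_{ij}\|\le M$ and $\mathbb E U_{ij}^2\le M^2$.

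**(A3)** The smallest eigenvalue of $\mathbb E[Z_{ij}^TZ_{ij}\mathbb 1_{|U_{ij}|\le c/2}]$ is at least $1/M$.

For expectiles, (A3) only requires the regressors to vary within each subject. We fix $M\ge\max(2,\sqrt d)$ so large that the eigenvalues of $\mathbb E[Z^TZ]$ are at least $2/M$ when $X$ has independent Bernoulli$(1/2)$ coordinates. The letter $C$ denotes positive constants that depend only on $(\tau,c,d,M)$ and may change from line to line.

### 2.2 Estimation methods and measure of accuracy

Up to a rescaling of $\lambda_m\ge0$, the four estimators named in the introduction solve

$$\min_{\alpha\in\mathbb R^n,\ b\in\mathbb R^d}\Big\{\sum_{i=1}^n\sum_{j=1}^m\rho(Y_{ij}-X_{ij}b-\alpha_i)+\lambda_m\sum_{i=1}^n|\alpha_i|\Big\}. \tag{2}$$

Our benchmark is the minimax root mean squared error (RMSE)

$$R(n,m)=\inf_{\hat\beta}\ \sup\ \big(\mathbb E\|\hat\beta-\beta\|^2\big)^{1/2}.$$

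The infimum is over all estimators, possibly randomized. The supremum is over all panels (1) satisfying (A1)–(A3).

### 2.3 Preliminary results

Fix one subject and omit its index. Put $\kappa=\min(\tau,1-\tau)/M$ and

$$G_b(t)=-\mathbb E\psi(Y-Xb-t),\qquad V_b(t)=-\mathbb E[X^T\psi(Y-Xb-t)].$$

Let $\hat G_b$ be the empirical version of $G_b$ based on $\ell$ observations.

**Lemma 1.** *Under (A1)–(A3), there is a constant $r_1\in(0,1)$ such that (i) and (ii) hold whenever $\|b-\beta\|\le r_1$, and (iii) holds.*

*(i) $G_b$ has a unique zero $\theta_b$, and its slope lies in $[\kappa,1]$ on $[\theta_b-r_1,\theta_b+r_1]$. The profile score $S(b)=V_b(\theta_b)$ satisfies $(b-\beta)^TS(b)\ge\kappa\|b-\beta\|^2$ and $\|S(b)\|\le C\|b-\beta\|$.*

*(ii) For all $t>0$, $\ \mathbb P\{\hat G_b(\theta_b+t)\le0\}+\mathbb P\{\hat G_b(\theta_b-t)\ge0\}\le C/(\ell t^2)$.*

*(iii) Some estimator $\tilde\beta$ based on this subject satisfies $\mathbb P(\|\tilde\beta-\beta\|>t)\le C(mt^2)^{-4}$ for all $t>0$.*

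*Proof.* For $\zeta=(t-\alpha,b-\beta)$, the pair $(G_b(t),V_b(t))$ equals $\Phi(\zeta)=-\mathbb E[Z^T\psi(U-Z\zeta)]$. This map vanishes at zero and is $(1+M^2)$-Lipschitz. On the ball of radius $r_0=\min(1,c)/(2+2M)$ we have $|Z\zeta|\le c/2$, so (A3) gives

$$(\zeta-\zeta')^T\{\Phi(\zeta)-\Phi(\zeta')\}\ge\kappa\|\zeta-\zeta'\|^2. \tag{3}$$

Take $r_1=r_0/(2+M/\kappa)$. Since $|G_b(\alpha)|\le M\|b-\beta\|$, there is a zero with $|\theta_b-\alpha|\le(M/\kappa)\|b-\beta\|$. Part (i) now follows from (3) and the Lipschitz property.

For (ii), the residual $U'=Y-Xb-\theta_b$ has second moment at most $C$, so $\psi(U'-t)$ has variance at most $C$. Also $G_b(\theta_b+t)\ge\kappa\min(t,r_1)$, and $G_b(\theta_b+t)\ge\kappa t$ if $c=\infty$. Chebyshev's inequality gives the bound unless $c<\infty$ and $t\ge2c$. In that case $\psi(U'-t)$ is bounded and is constant on $\{U'\le t/2\}$. Its variance is then at most $C/t^2$, and Chebyshev's inequality applies again. The other tail is treated in the same way.

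For (iii), let $\hat\Phi$ be the empirical version of $\Phi$ based on $\ell$ observations. It is also $(1+M^2)$-Lipschitz. Fix a finite $\kappa/(8+8M^2)$-net of the unit sphere, and let $t\le r_0$. With probability at least $1-C/(\ell t^2)$, we have $\|\hat\Phi-\Phi\|\le\kappa t/4$ on the net scaled by $t$. Then $\|\hat\Phi-\Phi\|\le\kappa t/2$ on the whole sphere of radius $t$, so $\zeta^T\hat\Phi(\zeta)>0$ there. By convexity, the unpenalized regression estimate lies within $t$ of $(\alpha,\beta)$.

After projecting its slope on the ball of radius $M$, the tail bound $C/(\ell t^2)$ holds for every $t>0$. Let $\tilde\beta$ be the coordinatewise median of these slopes over seven disjoint blocks of size $\lfloor m/7\rfloor$. An error above $t$ requires four block errors above $t/\sqrt d$, which proves (iii). If $m<7$, take $\tilde\beta=0$. $\square$

## 3 Lower bounds

### 3.1 A family of distributions

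Let $u_0=0$ if $\tau\ne1/2$, and $u_0=c$ otherwise. Then $\chi=\psi'(u_0+)-\psi'(u_0-)\neq0$. Put $a=\min(1,c)/8$, and let $I_{-1},I_1,I_2$ be the intervals of length $a/2$ centered at $-a,a,2a$. For $p\ge0$, define $\pi_1,\pi_2$ by

$$\pi_1+2\pi_2=1-p,\qquad p\psi(u_0)-(1-\tau)a\pi_1+3\tau a\pi_2=0 .$$

Both are positive at $p=0$. Fix constants $0<p_0\le(1+u_0)^{-2}/2$ and $\pi_*>0$ such that $\pi_1,\pi_2\ge\pi_*$ for all $p\in[0,p_0]$. Unless stated otherwise, $p=p_0$.

Let $|s|\le\pi_*$ and let $\xi$ be a random variable with values in $[0,a/2]$. Denote by $H(s,\xi)$ the mixture of the law of $u_0+\xi$ and the uniform laws on $I_{-1},I_1,I_2$, with weights $p,\pi_1,\pi_2-s,\pi_2+s$. For $Y\sim H(s,\xi)$ and $|t|\le a/2$,

$$\Gamma(t;s,\xi):=\mathbb E\psi(Y-t)=p\{\mathbb E\psi(u_0+\xi-t)-\psi(u_0)\}-\gamma t+\tau as, \tag{4}$$

where $\gamma=(1-\tau)\pi_1+2\tau\pi_2\in[\pi_*,1-p]$. The slope of $\Gamma$ in $t$ lies in $[-1,-\gamma]$.

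Let $X$ have independent Bernoulli$(1/2)$ coordinates, and call the first one $x$. Suppose that the law of $Y$ given $X$ depends only on $x$ and belongs to this family, and that (4) has a zero $t^{(x)}\in[-a/2,a/2]$. Then (A1)–(A3) hold with

$$\alpha=t^{(0)},\qquad \beta=(t^{(1)}-t^{(0)},0,\dots,0)^T.$$

Indeed, $|U|\le11a/4\le c/2$ with conditional probability at least $1/2$, and $\mathbb EU^2\le2$.

The density of $H(s,\xi)$ relative to $H(0,\xi)$ is $1+sf$, with $f=(\mathbb 1_{I_2}-\mathbb 1_{I_1})/\pi_2$. The likelihood ratio of one subject is therefore

$$\prod_{j=1}^m\{1+sf(Y_j)\}=\sum_{r=0}^m s^r\sigma_r, \tag{5}$$

where $\sigma_r$ is the $r$th elementary symmetric polynomial in the $f(Y_j)$. At $s=0$ and for $r\ge1$,

$$\mathbb E_0\sigma_r=0,\qquad \mathbb E_0\sigma_r^2=\binom mr\Big(\frac2{\pi_2}\Big)^r\le\Big(\frac{2em}{\pi_*r}\Big)^r.$$

In this section, $k=\lceil K\rceil\le m$ and $L=a_1\sqrt{k/m}$. We choose the constant $a_1>0$ so small that $L\le\tau a\pi_*/4$ and

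$$|s|^r(\mathbb E_0\sigma_r^2)^{1/2}\le10^{-r}\qquad\text{for } |s|\le L/(\tau a),\quad k\le r\le m. \tag{6}$$

### 3.2 A bound for all estimators

**Theorem 1.** *Under (A1)–(A3), for all $n,m\ge1$,*

$$R(n,m)\ge C^{-1}m^{-1/2}K^{-3/2}.$$

*If the errors are also required to have conditional densities bounded by $16/\min(1,c)$, the minimax RMSE is at least $C^{-1}(mK)^{-1}$.*

*Proof.* We construct a line of distributions along which the slope alternates between two values.

Let $h=L/(2k)$. Let $W$ be uniform on $\{h,3h,\dots,(2k-1)h\}$, and let $W'$ be independent and uniform on $[-h/2,h/2]$. Given $X$, draw $Y$ from $H(s,\xi_x)$, where $\xi_x=W+(1+x)W'\in[0,L]$.

For $t\in[0,L]$, define $s(t)$ by $\Gamma(t;s(t),\xi_0)=0$. By (4), $s(t)$ is continuous and strictly increasing, and $|s(t)|\le L/(\tau a)$. The only kink of $\psi$ within $L$ of $u_0$ is $u_0$ itself, and $\xi_0,\xi_1$ have the same mean. Hence

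$$\Gamma(t;s(t),\xi_1)=p\chi\,\mathbb E[(W+2W'-t)_+-(W+W'-t)_+]. \tag{7}$$

This is at most $L$ in absolute value, and $L+L/\gamma\le a/2$. Thus $\Gamma(\cdot\,;s(t),\xi_1)$ has a zero $t+D(t)$ in $[-a/2,a/2]$. The function $D$ is continuous, has the sign of (7), and is at least as large as (7) in absolute value. The law with parameter $s(t)$ is admissible, with $\beta_1=D(t)$.

If $t$ is an even multiple of $h$, the positive parts in (7) are linear in $W'$ for each value of $W$. So (7) vanishes and $D(t)=0$. If $t$ is an odd multiple of $h$, only $W=t$ contributes, and (7) equals

$$\delta:=\frac{p\chi h}{8k}=\frac{p\chi L}{16k^2}.$$

By the intermediate value theorem, there are parameters $s_0<s_1<\dots<s_{2k}$, all bounded by $L/(\tau a)$ in absolute value, such that $\beta_1=0$ for even indices and $\beta_1=\delta$ for odd indices.

The divided difference weights $w_l=\prod_{l'\ne l}(s_l-s_{l'})^{-1}$ have sign $(-1)^l$ and satisfy $\sum_lw_ls_l^r=0$ for $0\le r<2k$. Normalizing $|w_l|$ separately over even and odd $l$ gives two priors on $s$ whose moments agree below order $2k$.

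Draw the parameters of the subjects independently from one of these priors. Every resulting panel satisfies (A1)–(A3), with common $\beta_1=0$ under the first prior and $\beta_1=\delta$ under the second. By (5) and (6), the total variation distance between the two laws of the panel is at most

$$n\sum_{r=2k}^m10^{-r}.$$

If $K=m$, the sum is empty and the two laws coincide. Otherwise $k\ge\log(en)$, and the distance is at most $(10/9)\,n(en)^{-4}<1/40$. Under one of the two priors, any estimator therefore errs by at least $|\delta|/2$ with probability above $0.48$.

Taking $p=p_0$ proves the first claim. Taking $p=p_0L$ makes all conditional densities at most $\max(2p/L,2/a)=2/a$ and proves the second. $\square$

### 3.3 Averaging and penalized estimators

The next bound covers the average of subject-level estimates after any correction of their individual biases.

**Proposition 1.** *Let $\hat\beta=n^{-1}\sum_iT\big((X_{ij},Y_{ij})_{j\le m}\big)$, where the function $T$ may depend on $n$ and $m$. Its worst-case RMSE under (A1)–(A3) is at least $C^{-1}(mK)^{-1/2}$.*

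*Proof.* Give all subjects the law $H(s,0)$ when $x=0$ and $H(0,0)$ when $x=1$, with $|s|\le L/(\tau a)$. By (4),

$$\beta_1(s)=-\tau as/\gamma_\pm\quad\text{for }\pm s\ge0,\qquad \gamma_\pm=\gamma+p_0\psi'(u_0\mp).$$

Since $\gamma_+\ne\gamma_-$, this is a linear function plus a fixed nonzero multiple of $|s|$. Relations (5) and (6) hold with $f(Y)\mathbb 1_{x=0}$ in place of $f(Y)$.

Let $R$ be the worst-case RMSE and $T_1$ the first coordinate of $T$. Then $|\mathbb E_sT_1-\beta_1(s)|\le R$ and $\operatorname{Var}_0T_1\le nR^2$. Consider the polynomial $\mathbb E_sT_1=\sum_rs^r\mathbb E_0[T_1\sigma_r]$. Its terms with $r>k$ are absent if $k=m$. Otherwise, by (6) and the Cauchy–Schwarz inequality, they contribute at most $\sqrt n\,10^{-k}R\le R$.

So $\beta_1(s)$ is uniformly within $2R$ of a polynomial of degree at most $k$. By Bernstein (1914), the uniform distance on $[-1,1]$ from $|s|$ to such polynomials is at least a positive constant times $1/k$. Rescaling gives $R\ge L/(Ck)$. $\square$

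An atom at the expectile gives the sample expectile a nonnormal limit (Holzmann and Klar, 2016). In a panel, this phenomenon produces a large bias.

**Proposition 2.** *Let $d=1$. There is a fixed law of bounded $(X,U)$, common to all subjects and satisfying (A1)–(A3), with the following property. If $\alpha_i=\beta=0$ and $\lambda_m/\sqrt m\to\lambda_0\in[0,\infty)$, then for some $b_0>0$ the slope $\hat\beta$ of any solution of (2) satisfies $\mathbb P(|\hat\beta|\ge b_0m^{-1/2})\to1$ as $n,m\to\infty$.*

*Proof.* Draw $U$ from $H(0,0)$, with $p=p_0$ when $X=0$ and $p=0$ when $X=1$. Let $\hat\alpha$ be the fitted intercept of one subject at $b=0$.

For $|t|\le a/2$, the function $m^{-1}\sum_j\psi(U_j-t)$ is linear on each side of zero. Its slopes converge in probability to $-\bar\gamma_+$ and $-\bar\gamma_-$, where $\bar\gamma_\pm>0$ and $|\bar\gamma_+-\bar\gamma_-|=p_0|\chi|/2$. Let $N$ be the nondegenerate centered normal limit of $m^{-1/2}\sum_j\psi(U_j)$. The first-order condition gives

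$$\sqrt m\,\hat\alpha\ \Rightarrow\ (N-\lambda_0)_+/\bar\gamma_+-(-N-\lambda_0)_+/\bar\gamma_- ,$$

and this limit has nonzero mean. If $\hat\alpha>t>0$, then $\hat G_0(t)\le0$, and symmetrically for the other tail. By Lemma 1(ii), $\sqrt m\,\hat\alpha$ is uniformly integrable.

Put $T_m=m^{-1/2}\sum_jX_j\psi(U_j-\hat\alpha)$. Then

$$T_m=m^{-1/2}\sum_jX_j\psi(U_j)-\hat\gamma\sqrt m\,\hat\alpha,$$

where $\hat\gamma\in[0,1]$ converges in probability to $\mathbb E[X\psi'(U)]>0$. Hence $T_m$ is uniformly integrable and $\mathbb ET_m\to t_0\neq0$. The average $\bar T$ of its $n$ independent copies converges to $t_0$ in probability.

Let $\mathcal L(b)$ be the criterion (2) minimized over $\alpha$. It is convex, and $\mathcal L(b)-nmb^2/2$ is concave because it is a minimum of concave functions. So $\mathcal L'$ exists and is $nm$-Lipschitz. Since $\mathcal L'(0)=-n\sqrt m\,\bar T$ and $\mathcal L'(\hat\beta)=0$, we obtain $|\hat\beta|\ge|\bar T|/\sqrt m$. $\square$

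**Remark 1.** In Proposition 2, $\sqrt{nm}\,|\hat\beta-\beta|$ diverges, even without a penalty and however slowly $n$ grows. The $\sqrt{nm}$ limits recalled in the introduction therefore need an additional hypothesis. By the second part of Theorem 1, a density bound alone does not make this rate uniformly attainable when $n/(m\log^2m)\to\infty$.

## 4 An upper bound by rational approximation

### 4.1 Approximation on a random mesh

The profile score is the value of one function at the zero of another. We approximate it by a ratio of polynomials in the values of the two functions.

Let $k\ge2$ and $m_0\ge k$ be powers of two, and put

$$\eta=k^{-2},\qquad B=\max\{m_0/k,\ 4000\log k\},\qquad \varepsilon=B/(km_0)\ge\eta.$$

Let $\mu$ be a probability measure on $\mathbb R$. For each integer $j$ with $|j|\le\log_2k$, partition $[0,1]$ into dyadic cells of length $2^j/k$, called the cells of level $j$. Independently for each level, draw $m_j=2^{-|j|}m_0$ independent points from $\mu$. This uses fewer than $3m_0$ points. For a cell $I$ of level $j$, let $\nu_I$ be the number of points of that level in $I$, and let $\bar\nu_I=m_j\mu(I)$.

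Write $3I$ for the closed interval with the same center as $I$ and triple length. If $\nu_I\ge B$, let $N_I\ge1$ be the largest power of two not exceeding $\min\{(\nu_I/B)^{1/2},|I|/\eta\}$. The *packet* of $I$ is then

$$(|I|/N_I)\mathbb Z\cap3I\cap[0,1].$$

If $\nu_I<B$, the packet is empty and $N_I=0$. A packet lies in $\eta\mathbb Z$, has at most $4N_I$ points, and increases as a set with $\nu_I$. Moreover,

$$\sum_{I\text{ of level }j}N_I^2\le m_j/B\le k_j:=2^{-|j|}k. \tag{8}$$

List the points $0,1/k,\dots,1$ and the points of all packets, keeping repetitions. By (8), the list has at most $14k$ entries. Let $x_0<x_1<\cdots$ be its distinct points. For $g:[0,1]\to\mathbb R$ and $v:[0,1]\to\mathbb R^d$, put

$$q(x)=\Big(\frac{g(x)^2+\eta^2}{2}\Big)^3,$$

and let $\Pi$ be the product of $q$ over the list. Define

$$Q=\Pi\sum_l\frac{g(x_{l+1})-g(x_l)}{q(x_l)q(x_{l+1})},\qquad
P=\Pi\sum_l\frac{v(x_l)g(x_{l+1})-v(x_{l+1})g(x_l)}{q(x_l)q(x_{l+1})}. \tag{9}$$

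Each denominator divides $\Pi$. Thus $Q$ and each coordinate of $P$ are polynomials in values of $g$ and $v$. Their degree is at most $84k$, and the absolute values of their coefficients sum to at most $28k$.

**Lemma 2.** *Let $g$ and $v$ be Lipschitz, with $\kappa\le g'\le1$ and $\|v'\|\le M$ almost everywhere, and let $g(x_*)=0$ for some $x_*\in[0,1]$. Suppose that, for almost all $x<y$,*

$$|g'(x)-g'(y)|+\|v'(x)-v'(y)\|\le6M\mu([x,y]). \tag{10}$$

*Then there are constants $C_0$ and $C$ such that $Q\ge e^{-C_0k}$ for every sample, and*

$$\|\mathbb EP-v(x_*)\mathbb EQ\|\le C\varepsilon\,\mathbb EQ .$$

*Proof.* Put $z(x)=|x-x_*|+\eta$. We have $C^{-1}z^6\le q\le Cz^6$ and $k^{-15}\le q\le1$. Consequently,

$$\kappa\,\Pi\le Q\le k^{30}\,\Pi. \tag{11}$$

*Step 1: size of the denominator.* Let $\Lambda(x)=\log(2/z(x))$, so that $-\log q\le C\Lambda$. The sum of $\Lambda$ over $0,1/k,\dots,1$ is at most $Ck$.

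At level $j$, at most $k_j$ packets are nonempty. Order them by the distance from $x_*$ to $3I$. At most $4+2r/|I|$ cells have this distance at most $r$. So for $i\ge5$, the $i$th packet is at distance at least $i|I|/10$ from $x_*$, and $\Lambda\le\log(20\cdot4^{|j|}k_j/i)$ on it. On the first four packets, $\Lambda\le\log(2k^2)$.

The squares of these bounds sum to at most $C\{\log^2k+k_j(1+|j|)^2\}$. By (8) and the Cauchy–Schwarz inequality, the sum of $\Lambda$ over all packets of level $j$ is at most

$$C\{k_j^{1/2}\log k+k_j(1+|j|)\}.$$

Summing over $j$ gives $-\log\Pi\le Ck$. With (11), this proves the first claim.

*Step 2: error of one secant.* The ratio $P/Q$ is the weighted mean of the secant values $\bar v_l$ with weights $w_l$, where

$$\bar v_l=v(x_l)-g(x_l)\frac{v(x_{l+1})-v(x_l)}{g(x_{l+1})-g(x_l)},\qquad w_l=\frac{g(x_{l+1})-g(x_l)}{q(x_l)q(x_{l+1})}>0.$$

Let $r_l=\max(|x_l-x_*|,|x_{l+1}-x_*|)$ and $J(r)=[x_*-r,x_*+r]\cap[0,1]$. For almost every $y\in J(r_l)$, the function

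$$\tilde v=v-v(x_*)-g\,v'(y)/g'(y)$$

vanishes at $x_*$ and, by (10), is $C\mu(J(r_l))$-Lipschitz on $J(r_l)$. Replacing $v$ by $\tilde v$ in the formula for $\bar v_l$ gives $\bar v_l-v(x_*)$. Hence

$$\|\bar v_l-v(x_*)\|\le Cr_l\,\mu(J(r_l)). \tag{12}$$

In particular, $\|P/Q-v(x_*)\|\le C$ for every sample.

*Step 3: error on a good mesh.* Let $\mathcal E$ be the event that $\nu_I\ge\bar\nu_I/2$ for every cell with $\bar\nu_I\ge2B$. Let $[x_-,x_+]$ be a mesh interval containing $x_*$, and let $D\in[\eta,1/k]$ be its length. We claim that, on $\mathcal E$,

$$r\,\mu(J(r))\le C\varepsilon(r/D)^4\qquad\text{for }D\le r\le1. \tag{13}$$

If $D=\eta$, this follows from $r\le\varepsilon r/D$. Suppose that $D>\eta$. Take a cell $I$ of level $j$ with $|I|\ge D$ and with $x_*$ in the interior of $3I$. If $\bar\nu_I>8B(|I|/D)^2$, then $(\nu_I/B)^{1/2}>2|I|/D$. The packet of $I$ then has spacing smaller than $D$, which contradicts the definition of $D$. Therefore $\bar\nu_I\le8B(|I|/D)^2$, and

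$$|I|\mu(I)\le8\varepsilon\,2^{j+|j|}(|I|/D)^2\le8\varepsilon(|I|/D)^4,$$

where we used $2^j=k|I|\le|I|/D$. The interval $J(r)$ is covered by at most three such cells of length in $(r,2r]$, or by $[0,1]$ if $r=1$. This proves (13).

By (12) and (13), $\|\bar v_l-v(x_*)\|\le C\varepsilon\max(1,r_l/D)^4$. Since $z(x_-)\le2D$, the weight $w_*$ of $[x_-,x_+]$ satisfies $w_*\ge C^{-1}D^{-5}z(x_+)^{-6}$. An interval to its right has

$$w_l\le C(x_{l+1}-x_l)\,z(x_+)^{-6}r_l^{-6}.$$

Summing over those with $r_l>D$ gives

$$\sum w_l(r_l/D)^4\le CD^{-4}z(x_+)^{-6}\int_0^\infty\frac{dy}{\max(y,D)^2}\le Cw_* .$$

The same argument applies on the left. Thus $\|P/Q-v(x_*)\|\le C\varepsilon$ on $\mathcal E$.

*Step 4: the weighted probability of a bad mesh.* Weighting by $\Pi$ favors meshes with few points, so it is not enough to bound $\mathbb P(\mathcal E^c)$. Fix a cell $I$ with $\bar\nu=\bar\nu_I\ge2B$. We may assume $\mu(I)<1$, since otherwise $\nu_I=\bar\nu$. Write $\Pi=\Pi_I\Pi'$, where $\Pi_I$ is the product over the packet of $I$.

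The function $\varphi(r)=\mathbb E[\Pi'\mid\nu_I=r]$ is nondecreasing. Indeed, given $\nu_I=r$, the remaining $m_j-r$ points of that level are independent draws from $\mu$ conditioned on the complement of $I$. Deleting one of them can only shrink the other packets, and $q\le1$.

The binomial Chernoff bound gives $\mathbb P(\nu_I<\bar\nu/2)\le e^{-\bar\nu/8}$. With Markov's inequality, $\mathbb P(\bar\nu/2\le\nu_I\le4\bar\nu)\ge1/2$. On the latter event $N_I\le4\bar\nu/B$, so

$$\Pi_I\ge k^{-60N_I}\ge e^{-\bar\nu/16}.$$

Writing $\varphi_0=\varphi(\lceil\bar\nu/2\rceil)$, we obtain

$$\mathbb E[\Pi\,\mathbb 1_{\nu_I<\bar\nu/2}]\le\varphi_0e^{-\bar\nu/8},\qquad \mathbb E\Pi\ge\tfrac12\varphi_0e^{-\bar\nu/16}.$$

The ratio of these expectations is at most $2e^{-B/8}\le2k^{-500}$. There are fewer than $2k^2$ cells, so (11) gives

$$\mathbb E[Q\,\mathbb 1_{\mathcal E^c}]\le4\kappa^{-1}k^{-468}\,\mathbb EQ\le C\varepsilon\,\mathbb EQ.$$

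Using Step 3 on $\mathcal E$ and Step 2 on $\mathcal E^c$ completes the proof. $\square$

### 4.2 The estimator

The estimator uses a large constant $A\ge1$ and a small constant $a_0>0$, chosen in that order in the proof of Theorem 2. Let $\tilde\beta$ be the estimator of Lemma 1(iii) for the first subject. If $a_0K<2$, set $\hat\beta=\tilde\beta$.

Otherwise, let $k$ and $m_0$ be the largest powers of two not exceeding $a_0K$ and $m/9$, respectively, and put $L=A\sqrt{k/m}$. We require $a_0$ to be small enough that $600k\le m$ and $2L\le r_1$. Divide the observations of each subject into three parts of size $\lfloor m/3\rfloor$. Leftover observations are discarded whenever a sample is divided.

**Algorithm 1.** Let $\mathcal B=(Ld^{-1/2}k^{-2})\mathbb Z^d$. For each subject $i$ and each $b\in\mathcal B$ within $L$ of $\tilde\beta$, carry out steps 1–3.

1. Divide the first part into $200k-1$ equal blocks and find a zero of $\hat G_b$ in each. Let $\hat t$ be the median of these zeros. It defines the unknown functions
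$$g(x)=L^{-1}G_b\big(\hat t+L(x-\tfrac12)\big),\qquad v(x)=L^{-1}V_b\big(\hat t+L(x-\tfrac12)\big).$$
2. For each observation in the second part, draw a kink $u$ of $\psi$ independently and uniformly, and form the point $\frac12+(Y-Xb-u-\hat t)/L$. Use these points to build the mesh and the polynomials (9).
3. Divide the third part into $84k$ equal blocks. In each monomial of $P$ and $Q$, replace the $r$th factor by its empirical version from block $r$. Call the results $\hat P_i(b)$ and $\hat Q_i(b)$.
4. Return a candidate $\hat\beta$ that minimizes $\|\hat S(b)\|$, where
$$\hat S(b)=L\sum_i\hat P_i(b)\Big/\sum_i\hat Q_i(b).$$
The norm is taken to be infinite if the denominator is not positive.

The median of blocks in step 1 is the device of Nemirovsky and Yudin (1983). It allows us to assume only two moments.

**Theorem 2.** *The constants $A$ and $a_0$ can be chosen, depending only on $(\tau,c,d,M)$, so that under (A1)–(A3) and for all $n,m\ge1$,*

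$$\big(\mathbb E\|\hat\beta-\beta\|^2\big)^{1/2}\le Cm^{-1/2}K^{-3/2}\Big(1+\frac{K\log K}{m}\Big).$$

*In particular, if $\log(en)\le m/\log(em)$, then*

$$C^{-1}m^{-1/2}\{\log(en)\}^{-3/2}\le R(n,m)\le Cm^{-1/2}\{\log(en)\}^{-3/2}.$$

*Proof.* If $a_0K<2$, the upper bound follows from Lemma 1(iii). Assume the contrary. We regard steps 1–3 as defined for every $b\in\mathcal B$. Fix a subject $i$ and a nonrandom $b$ with $\|b-\beta\|\le2L$. Until $A$ is chosen, the constants $C$ depend on neither $A$ nor $a_0$.

*Step 1: location of the window.* Put $T=|\hat t-\theta_b|/L$. Every block has at least $m/(1200k)$ observations. If $T>y$, at least $100k$ block zeros are farther than $Ly$ from $\theta_b$. Lemma 1(ii) and independence give

$$\mathbb P(T>y)\le2^{200k}\Big(\frac{Ck}{mL^2y^2}\Big)^{100k}\le\Big(\frac C{Ay}\Big)^{200k}.$$

Summing over the ranges $2^{l-1}<T\le2^l$, $l\ge0$, we get

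$$\mathbb E\big[(1+T)^{168k}\mathbb 1_{T>1/2}\big]\le(C/A)^{200k}. \tag{14}$$

*Step 2: moments.* Condition on the first two parts and on the random kinks. Since the blocks of the third part are independent, $\hat P_i(b)$ and $\hat Q_i(b)$ have conditional means $P$ and $Q$.

By Lemma 1(i), $|g|+\|v\|\le C(1+T)$ on $[0,1]$. The block size times $L^2$ is at least $1/1200$, and $|\psi(u)|\le|u|$. Thus each empirical factor has conditional second moment at most $C(1+T)^2$. The bounds on the degree and the coefficients in (9) show that $\hat P_i(b)$ and $\hat Q_i(b)$ have conditional second moments at most $C^k(1+T)^{168k}$. With (14), this yields

$$\|P\|+|Q|\le C^k(1+T)^{84k},\qquad \mathbb E\|\hat P_i(b)\|^2+\mathbb E\hat Q_i(b)^2\le C^k. \tag{15}$$

*Step 3: bias.* Condition on the first part, and let $\mu$ be the law of the points formed in step 2 of the algorithm. Suppose that $T\le1/2$. By Lemma 1(i), $g$ has a zero $x_*\in[0,1]$ and $\kappa\le g'\le1$. Also $\|v'\|\le M$ and $v(x_*)=S_i(b)/L$, where $S_i$ is the profile score of subject $i$.

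The quantity $\psi'(Y-Xb-\hat t-L(x-\frac12))$ lies in $[0,1]$. As a function of $x$, it changes only at the points $\frac12+(Y-Xb-u-\hat t)/L$, where $u$ is a kink. One of these falls in $[x,y]$ with probability at most $3\mu([x,y])$. Hence (10) holds and Lemma 2 applies.

By (14) and (15), we can now fix $A$ so large that, for every $k\ge2$, we have $\mathbb P(T>1/2)\le1/2$ and

$$\mathbb E\big[(|Q|+\|P-QS_i(b)/L\|)\mathbb 1_{T>1/2}\big]\le\tfrac14k^{-2}e^{-C_0k}.$$

Write $W_i(b)=\mathbb E\hat Q_i(b)$. Combining the last bound with Lemma 2 on $\{T\le1/2\}$ gives

$$W_i(b)\ge\tfrac14e^{-C_0k},\qquad \|\mathbb E\hat P_i(b)-W_i(b)S_i(b)/L\|\le C\varepsilon W_i(b). \tag{16}$$

*Step 4: pooling the subjects.* At most $C^k$ points of $\mathcal B$ lie within $2L$ of $\beta$. By (15), (16), Chebyshev's inequality and a union bound, with probability at least $1-C^k/n$ all of them satisfy

$$\Big\|\sum_i\{\hat P_i(b)-\mathbb E\hat P_i(b)\}\Big\|+\Big|\sum_i\{\hat Q_i(b)-W_i(b)\}\Big|\le k^{-2}\sum_iW_i(b). \tag{17}$$

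Since $n\ge e^{k/a_0-1}$, we can choose $a_0$ so that $C^k/n\le k^{-4}$.

Let $\bar S(b)=\sum_iW_i(b)S_i(b)/\sum_iW_i(b)$. The weights are positive and all subjects share the same $\beta$. Lemma 1(i) therefore gives

$$\kappa\|b-\beta\|\le\|\bar S(b)\|\le C\|b-\beta\|.$$

On the event (17), inequality (16) gives $\|\hat S(b)-\bar S(b)\|\le CL\varepsilon$.

Suppose in addition that $\|\tilde\beta-\beta\|\le L/2$. Then every candidate lies within $2L$ of $\beta$, and some candidate $b^*$ lies within $Lk^{-2}/2$ of $\beta$. Hence

$$\kappa\|\hat\beta-\beta\|\le\|\bar S(\hat\beta)\|\le\|\bar S(b^*)\|+CL\varepsilon\le CL\varepsilon .$$

In all cases $\|\hat\beta-\beta\|\le L+\|\tilde\beta-\beta\|$, and Lemma 1(iii) gives

$$\mathbb E\big[\|\tilde\beta-\beta\|^2\mathbb 1_{\|\tilde\beta-\beta\|>L/2}\big]\le CL^2k^{-4}.$$

The exceptional events thus contribute at most $CL^2k^{-4}$ to the mean squared error, and the RMSE is at most $CL\varepsilon$. The first claim follows from $a_0K/2\le k\le K$ and $\varepsilon\le Ck^{-2}(1+k\log k/m)$. If $\log(en)\le m/\log(em)$, then $K\log K\le m$, and Theorem 1 gives the second claim. $\square$

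**Remark 2.** Algorithm 1 shows what is attainable in principle. Its constants are very large, and we do not propose it for data analysis.

### 4.3 Identification with a fixed number of observations

Suppose that the intercept and the law of $(X,U)$ of each subject are drawn independently from an unknown population, with (A1)–(A3) holding for every draw. Call two slopes *equivalent* if some populations with these slopes give the same law to $(X_{ij},Y_{ij})_{j\le m}$. Let $\Delta_m$ be the supremum of the distances between equivalent slopes.

**Corollary 1.** *Under (A1)–(A3), for every $m\ge1$,*

$$C^{-1}m^{-2}\le\Delta_m\le Cm^{-2}\log(em).$$

*Both bounds remain true if the conditional error densities are required to be bounded by $16/\min(1,c)$.*

*Proof.* Take $n\ge e^m$, so that $K=m$. The two priors in the proof of Theorem 1 then give identical laws, and $|\delta|\ge C^{-1}m^{-2}$ for both choices of $p$. Conversely, the estimator of Theorem 2 has the same law under two populations that make two slopes equivalent. It is within $Cm^{-2}\log(em)$ of each slope in $L^2$, and the triangle inequality gives the upper bound. $\square$

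## 5 Conclusion

A differentiable loss does not remove the incidental parameter problem. Under (A1)–(A3), the kinks of the expectile and Huber scores limit every estimator to the rate $m^{-1/2}\{\log(en)\}^{-3/2}$ when $\log(en)\le m/\log(em)$, and this rate is attained. Reaching it requires exploiting the equality of the slopes: plain averages of subject-level statistics lose a factor of order $\log n$ or more.

Two limitations remain. For larger $n$, our upper and lower bounds differ by a factor of order at most $\log(em)$, and we have not determined which is sharp. The upper bound also relies on independent and identically distributed observations within each subject, whereas the lower bounds hold in every model that contains ours.
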